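# Rooted Afriat Inequalities: Smaller and Stronger Formulations of the Houtman–Maks Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Houtman–Maks index is the largest share of a consumer's $n$ observed choices that is consistent with utility maximization. He and Hu (2026) compute it by a mixed-integer program (MIP) with $O(n)$ variables and $\Theta(n^2)$ inequalities. We improve both its size and its strength while keeping $O(n)$ variables. Our relaxation is contained in theirs on every dataset. For any fixed number $m$ of goods it needs only $O(n^{2-1/m+\varepsilon})$ inequalities, and for two goods it is the exact convex hull. If deleting $\tau$ observations restores consistency, its integrality gap is $O(\tau\log\tau\log\log\tau)$, whereas theirs can exceed $n/3$ when $\tau=1$. Additional variables lower the gap further, to $O(\log n\log\log n)$ with $O(n^2)$ variables. This exponent is optimal: already for four goods, a polynomial-size formulation with gap $n^{o(1)}$ needs $n^{2-o(1)}$ variables.

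## 1. Introduction

Revealed preference theory asks whether observed purchases could have been made by a consumer who maximizes some utility function. By Afriat (1967) and Varian (1982), the answer is yes exactly when the data satisfy the Generalized Axiom of Revealed Preference (GARP). Real data often fail this test. The index of Houtman and Maks (1985), or HM index, grades the failure by the size of the largest subset that passes.

Computing the index is NP-hard (Smeulders et al. 2014). Boodaghians and Vetta (2015) show that hardness begins at three goods, and they solve the tie-free two-good case using perfect graphs and the ellipsoid method. Heufer and Hjertstrand (2015) and Demuynck and Rehbeck (2023) give MIP formulations with quadratically many variables. He and Hu (2026) remove the multipliers from Afriat's inequalities and convexify the resulting potential inequalities pair by pair. Their formulation has $n$ binary variables, $n$ continuous variables and $\Theta(n^2)$ inequalities. It performs well in their experiments but comes with no bound on its integrality gap. This leads to the question:

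$$\textit{How small and how strong can a formulation with few variables be?}\tag{1}$$

We use three ingredients. First, *rooted Afriat inequalities* (Theorem 1) force the potentials to change only at a chosen set of observations, so the step size need not shrink with $n$. Second, pairwise violations among two goods form a partial order, which lets us convexify all observations at once (Proposition 2). Third, partition trees compress the inequalities without changing the relaxation (Lemma 1).

The outcome is our main result, Theorem 2, summarized below. Here $m$ is fixed, $\tau$ is the least number of deletions that restores GARP, and $t\le n$ is a parameter. Each of our relaxations is contained in that of He and Hu.

| Formulation | Continuous variables | Inequalities | Integrality gap |
|---|---|---|---|
| He and Hu (2026) | $n$ | $\Theta(n^2)$ | can exceed $n/3$ with $\tau=1$, $m=3$ |
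| Theorem 2, $t=1$ | $O(n)$ | $O(n^{2-1/m+\varepsilon})$ | $O(\tau\log\tau\log\log\tau)$ |
| Theorem 2, $m=2$ | $O(n)$ | $O(n^{3/2+\varepsilon})$ | $1$ |
| Theorem 2, any $t$ | $O(tn)$ | $O(tn^{2-1/m+\varepsilon})$ | $O((n/t)\log n\log\log n)$ |

Theorem 3 treats the other side of Question (1). With four goods, every polynomial-size formulation with $O(n^{2-\beta})$ variables has a polynomially large gap in the worst case.

Section 2 fixes notation and recalls the results we use. Section 3 introduces the rooted inequalities, Section 4 builds the formulation, and Section 5 proves the lower bound.

## 2. Preliminaries

A dataset $D=\{(p^i,q^i)\}_{i\in[n]}$ consists of strictly positive price vectors and nonnegative bundles in $\mathbb R^m$, where $m\ge2$. Put $a_{ij}:=\langle p^i,q^j-q^i\rangle$. The digraph $G$ on $[n]$ has an arc $(i,j)$ whenever $i\ne j$ and $a_{ij}\le0$. The arc is *strict* if $a_{ij}<0$. Cycles are directed and simple, and $s(C)$ denotes the number of strict arcs of a cycle $C$.

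**Definition 1.** A cycle $C$ of $G$ is *violating* if $s(C)\ge1$. Two observations *conflict* if they form a violating cycle of length two. A set of observations satisfies *GARP* if it contains no violating cycle. A *deletion set* is a set that meets every violating cycle.

By Afriat's theorem, a set of observations is rationalizable exactly when it satisfies GARP. Let $X(D)\subseteq\{0,1\}^n$ consist of the incidence vectors of these sets. Then

$$\mathsf{HM}(D)=\max\Big\{\tfrac1n\textstyle\sum_i x_i: x\in X(D)\Big\}=1-\tau/n,$$

where $\tau$ is the least size of a deletion set. Throughout, $y:=\mathbf 1-x$ and $y(C):=\sum_{i\in C}y_i$.

**Definition 2.** A *formulation* is a system of linear inequalities in $(x,z)\in[0,1]^n\times\mathbb R^d$ whose projection $P$ onto $x$ satisfies $P\cap\{0,1\}^n=X(D)$. We call $P$ its *relaxation*. Its *gap* is the least $\Gamma$ such that

$$\min_{x\in X(D)}\langle w,y\rangle\le\Gamma\min_{x\in P}\langle w,y\rangle\qquad\text{for all }w\ge0.$$

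Weights account for repeated observations and subsamples. They also make the gap a meaningful property of the formulation, since any single objective can be made exact by adding one inequality.

He and Hu set $\tilde a_{ij}$ equal to $n/(n+1)$, $0$ or $-1/(n+1)$ according as $a_{ij}$ is positive, zero or negative. Their formulation (their Theorem 3 and Corollary 2) consists of $x\in[0,1]^n$, the inequalities

$$x_i+x_j\le1\qquad\text{for conflicting }i,j,\tag{2}$$

and, for all $i\ne j$,

$$\phi_j-\phi_i\le y_i+\tilde a_{ij}x_i,\qquad \phi_i\ge\max\{-\tilde a_{ij},0\}x_i,\qquad \phi_j\le1-\max\{-\tilde a_{ij},0\}x_i.\tag{3}$$

We write $P_{\rm HH}$ for its relaxation.

We use four published results. Let $\lambda(s):=\log s\cdot\log\log s$, with each logarithm read as at least $1$.

* **(F1)** A system $\phi_j-\phi_i\le\ell_{ij}$ on the arcs of a digraph is feasible if and only if no cycle has negative length (Gallai 1958).
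* **(F2)** For $m=2$, a set of observations satisfies GARP if and only if it contains no conflicting pair (Banerjee and Murphy 2006, extending Rose 1958).
* **(F3)** If $w,v\ge0$ and $v(C)\ge1$ for every violating cycle, some deletion set has weight $O(\lambda(n))\langle w,v\rangle$. Moreover, a deletion set of size $O(\tau\lambda(\tau))$ can be found in polynomial time. These are the subset feedback set bounds of Even et al. (1998), which build on Seymour (1995), with the strict arcs as the distinguished set.
* **(F4)** For fixed $m\ge2$ and integers $2\le r<N$, any $N$ points of $\mathbb R^m$ can be partitioned in polynomial time into at most $r$ classes of size at most $4N/r$, so that only $O(r^{1-1/m})$ classes have points strictly on both sides of any given hyperplane (Matoušek 1992).

## 3. Rooted Afriat Inequalities

For a nonempty set $T\subseteq[n]$ of *roots* and $x\in[0,1]^n$, let $\mathsf{RAI}(T)$ be the following system in $\phi,\phi'\in\mathbb R^n$:

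$$\begin{aligned}
\phi_j-\phi_i\le y_i,\quad \phi'_j-\phi'_i&\le y_i&&\text{for }a_{ij}\le0,\\
\phi'_j-\phi_i&\le y_i&&\text{for }a_{ij}<0,\\
\phi_i-\phi'_i&\le-1/|T|&&\text{for }i\in T.
\end{aligned}$$

The second potential records that a strict preference has been crossed. It lets us place roots anywhere on a violating cycle, even when there are ties.

**Theorem 1.** *Let $x\in[0,1]^n$ and $\varnothing\ne T\subseteq[n]$.*

1. *If $x\in X(D)$, then $\mathsf{RAI}(T)$ is feasible.*
2. *If $\mathsf{RAI}(T)$ is feasible, then $y(C)\ge1/|T|$ for every violating cycle $C$ that meets $T$. If moreover $T=[n]$, then $y(C)\ge s(C)/n$ for every cycle $C$ of $G$.*
3. *If $\mathsf{RAI}(T)$ is feasible, there is a random set $Z$ that meets every violating cycle meeting $T$ and satisfies $\Pr[i\in Z]\le2|T|y_i$ for all $i$.*

Parts 1 and 2 immediately give a characterization.

**Corollary 1 (Rooted Characterization).** *Suppose the union of the nonempty sets $T_1,\dots,T_t$ is a deletion set. A binary vector $x$ lies in $X(D)$ if and only if every system $\mathsf{RAI}(T_l)$ is feasible.*

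For $T=[n]$ the step is $1/n$, comparable to the step of He and Hu and to the ordering constraints of Miller et al. (1960). Singleton root sets give a shortest-path reformulation of the cycle inequalities, in the spirit of Martin (1991) and Gouveia and Pires (1999).

*Proof of Theorem 1.* For part 1, view $\mathsf{RAI}(T)$ as a difference system on nodes $i$ and $i'$. Its arcs $i\to j$, $i'\to j'$ and $i\to j'$ have length $y_i\ge0$. Its *return arcs* $i'\to i$, for $i\in T$, have length $-1/|T|$.

A cycle that uses a return arc also uses an arc $i\to j'$. Erasing primes and return arcs gives a closed walk in $G$ with a strict arc, and such a walk contains a violating cycle. Since $x\in X(D)$, some arc of the walk has length $1$. The return arcs contribute at least $-1$ in total. Hence no cycle is negative, and (F1) applies.

For part 2, traverse $C$ from a root $i$. Use the inequality for $\phi$ before the first strict arc, the mixed inequality on that arc, and the inequality for $\phi'$ afterwards. Their sum gives

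$$1/|T|\le\phi'_i-\phi_i\le y(C).$$

If $T=[n]$, every strict arc satisfies $\phi_j\le\phi'_j-1/n\le\phi_i+y_i-1/n$. Summing around $C$ gives the second claim.

For part 3, take $\theta$ uniform in $[0,1)$ and put $\rho(v):=\lfloor|T|v+\theta\rfloor$. Let $Z$ consist of those $i$ for which $\rho(\phi_i+y_i)>\rho(\phi_i)$ or $\rho(\phi'_i+y_i)>\rho(\phi'_i)$. Each of these events has probability at most $|T|y_i$.

If $i\notin Z$, the rounded potentials satisfy the inequalities of all arcs leaving $i$ with $y_i$ replaced by $0$. Suppose a violating cycle through a root $i$ avoids $Z$. The summation in part 2 then gives $\rho(\phi'_i)\le\rho(\phi_i)$. But the root inequality gives $\rho(\phi'_i)\ge\rho(\phi_i)+1$, a contradiction. ∎

## 4. MIP Formulation via Roots, Chains and Partition Trees

**Theorem 2.** *Let $F$ be a deletion set of size $k\ge1$, and let $t\in[n]$. One can construct in polynomial time a formulation with $n$ binary and $O(tn)$ continuous variables whose relaxation $P$ has the following properties.*

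1. *$P\subseteq P_{\rm HH}$.*
2. *The gap is at most $2k$, and it is also $O(\lceil k/t\rceil\lambda(n))$.*
3. *If $m=2$, then $P=\operatorname{conv}X(D)$.*

*It has $O(tn^2)$ inequalities, with constants independent of $m$. For fixed $m$ and $\varepsilon>0$, the same relaxation is obtained with $O(tn)$ continuous variables and $O(tn^{2-1/m+\varepsilon})$ inequalities.*

**Corollary 2.** *Let $\tau\ge1$. Formulations with $P\subseteq P_{\rm HH}$ and any one of the following guarantees can be constructed in polynomial time:*

* *$O(n)$ variables and gap $O(\tau\lambda(\tau))$;*
* *$O(n\min\{n,\tau\lambda(\tau)\})$ variables and gap $O(\lambda(n))$;*
* *for fixed $m$ and $0<\varepsilon<1/m$, $o(n^2)$ inequalities and gap $O(n^{1-1/m+\varepsilon})$.*

We first determine $P_{\rm HH}$, then treat two goods, and then compress the inequalities. Section 4.4 proves both statements.

### 4.1. Projection of the Pairwise Formulation

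**Proposition 1.** *A vector $x\in[0,1]^n$ lies in $P_{\rm HH}$ if and only if it satisfies (2) and*

$$(n+1)\,y(C)\ge\sum_{(i,j)\text{ strict arc of }C}x_i\qquad\text{for every cycle $C$ of }G.\tag{4}$$

*Proof.* Summing the first inequality of (3) around $C$ gives (4).

Conversely, let $\delta=1/(n+1)$ and give each ordered pair $i\neq j$ the length $\ell_{ij}=y_i+\tilde a_{ij}x_i$. Then $\ell_{ij}\ge-\delta$ always, and $\ell_{ij}\ge n\delta$ when $a_{ij}>0$. A cycle that uses a pair with $a_{ij}>0$ therefore has positive length. All other cycles have nonnegative length by (4).

Let $d_j$ be the least length of a path, possibly empty, ending at $j$. Then $d_j-d_i\le\ell_{ij}$ and $-(n-1)\delta\le d_j\le0$. The values $\phi_j=d_j+n\delta$ lie in $[\delta,1-\delta]$ and satisfy (3). ∎

**Example 1.** Let $q^1,q^2,q^3$ be the unit vectors of $\mathbb R^3$, with prices $(2,1,3)$, $(3,2,1)$ and $(1,3,2)$. Add $n-3$ observations with prices $(1,1,1)$ and bundle $(2,2,2)$. The only violating cycle is $1\to2\to3\to1$, so $\tau=1$. Proposition 1 allows $y_1=y_2=y_3=1/(n+2)$ with all other $y_i=0$. The gap of $P_{\rm HH}$ is thus at least $(n+2)/3$.

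**Example 2.** Let $q^i=(i,n^2-i^2)$ and $p^i=(2i,1)$. Then $a_{ij}=-(j-i)^2$, so $\mathsf{HM}(D)=1/n$. Yet $\frac12\mathbf 1\in P_{\rm HH}$, so the relaxation overestimates the index by a factor of at least $n/2$, even with two goods.

### 4.2. The Convex Hull for Two Goods

Let $m=2$. Write $i\prec j$ if $i$ and $j$ conflict and $q^i_1<q^j_1$.

**Proposition 2.** *The relation $\prec$ is a strict partial order whose antichains are exactly the rationalizable sets. Moreover, $\operatorname{conv}X(D)$ is the projection of*

$$0\le x_j\le\psi_j\le1\quad\text{for }j\in[n],\qquad\psi_i\le\psi_j-x_j\quad\text{for }i\prec j.\tag{5}$$

For tie-free data, transitivity is implicit in Lemma 3.2 of Boodaghians and Vetta (2015), who use that lemma to prove perfection. System (5) describes the chain polytope of Stanley (1986); see also Yannakakis (1991).

*Proof.* If $q^i_1=q^j_1$, then $a_{ij}$ and $a_{ji}$ are both zero or have opposite signs, so $i$ and $j$ do not conflict. If $q^i_1<q^j_1$, put $\sigma_i=p^i_1/p^i_2$ and $s_{ij}=(q^i_2-q^j_2)/(q^j_1-q^i_1)$. Then

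$$a_{ij}=p^i_2(q^j_1-q^i_1)(\sigma_i-s_{ij}),\qquad a_{ji}=p^j_2(q^j_1-q^i_1)(s_{ij}-\sigma_j).$$

In this case $i\prec j$ if and only if $\sigma_i\le s_{ij}\le\sigma_j$ and $\sigma_i<\sigma_j$.

Suppose $i\prec j\prec l$. Then $\sigma_i<\sigma_l$. Also $s_{il}$ is a convex combination of $s_{ij}$ and $s_{jl}$, so it lies in $[\sigma_i,\sigma_l]$. Hence $i\prec l$. The comparable pairs are the conflicting pairs, and (F2) identifies the antichains.

For the incidence vector $x$ of an antichain $R$, set $\psi_j=1$ if $i\preceq j$ for some $i\in R$, and $\psi_j=0$ otherwise. This satisfies (5).

Conversely, let $(x,\psi)$ satisfy (5). The intervals $I_j=[\psi_j-x_j,\psi_j)$ lie in $[0,1)$ and are disjoint for comparable observations. Thus $R_\theta=\{j:\theta\in I_j\}$ is an antichain for each $\theta$, and $x=\int_0^1\mathbf 1_{R_\theta}\,d\theta\in\operatorname{conv}X(D)$. ∎

Consequently, by Dilworth (1950), $n\,\mathsf{HM}(D)$ is the least number of classes in a partition of the observations into pairwise conflicting classes. By Fulkerson (1956), $\tau$ is the size of a maximum matching in the bipartite graph with edges $ij'$ for $i\prec j$. The two-good index is therefore computable in $O(n^{5/2})$ operations (Hopcroft and Karp 1973), ties included.

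### 4.3. Compression with Linearly Many Variables

Each quadratic family of inequalities above has the form

$$v_j\le b_i\qquad\text{for }i\in[n],\ j\in N_i,\tag{6}$$

where $v_j$ and $b_i$ are affine expressions. We compress such families using the standard multilevel partition tree of range searching. Related decompositions are used for geometric matching by Cabello et al. (2023) and for disjunctive constraints by Huchette and Vielma (2019). We give a proof because we need the number of new variables to stay linear.

**Lemma 1.** *Fix $m\ge2$, an integer $c\ge1$ and $\varepsilon>0$. Suppose*

$$N_i=\{j\in[n]:u^{j,l}\in H^{i,l}\text{ for all }l\in[c]\},$$

*where the $u^{j,l}$ are points and the $H^{i,l}$ are open or closed halfspaces of $\mathbb R^m$. Then (6) is the projection of a system with $O(n)$ new variables and $O(n^{2-1/m+\varepsilon})$ inequalities, constructible in polynomial time.*

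*Proof.* Shift the halfspaces and then the points slightly, without changing any membership. We may thus assume that the points are distinct and that none lies on a boundary. Put $r=\lceil n^{\varepsilon/c}\rceil$ and $\eta=1-1/m$. We may assume that $n$ is large enough that $r\ge16$.

We prove the following claim by induction on $l\le c$. Every nonempty $S\subseteq[n]$ has a family of subsets, covering each element $O(1)$ times, such that for each $i$ the elements of $S$ satisfying the first $l$ conditions form a union of $O(r^l|S|^\eta)$ members. For $l=0$, take $\{S\}$.

For $l\ge1$, build a tree with root $S$. Partition each node of size greater than $r$ by applying (F4) to its points $u^{j,l}$. Partition each other nonsingleton node into singletons. Since $r/4\ge\sqrt r$, the depth is $O(1)$. Take the union, over all nodes, of the families given by the claim for $l-1$. Each element is covered $O(1)$ times.

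Fix $i$, and call a node *split* if it has points both inside and outside $H^{i,l}$. The parent of a split node is split. At depth $e$ there are therefore $O(r^{e\eta})$ split nodes, each of size at most $(4/r)^e|S|$. So the sum of $|S'|^\eta$ over split nodes $S'$ is $O(|S|^\eta)$.

The elements whose points lie in $H^{i,l}$ are partitioned by the maximal nodes lying entirely inside it. Each such node is the root or one of at most $r$ children of a split node. The sum of $|S'|^\eta$ over these nodes is thus $O(r|S|^\eta)$. Applying the induction hypothesis in each of them proves the claim.

Now take $S=[n]$ and $l=c$. For each member $B$ of the family, introduce a variable $\mu_B$ and impose $v_j\le\mu_B$ for $j\in B$. This uses $O(n)$ variables and inequalities. Impose also $\mu_B\le b_i$ for each of the $O(n^{\eta+\varepsilon})$ members used to represent $N_i$. These inequalities imply (6). Conversely, a solution of (6) extends by $\mu_B=\max_{j\in B}v_j$. ∎

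### 4.4. Final Formulation

For $m=2$, the formulation is (5). For $m\ge3$, partition $F$ into at most $t$ nonempty classes $T_l$ of size at most $\lceil k/t\rceil$. Using separate potentials for each system, take

$$\max\Big\{\tfrac1n\textstyle\sum_i x_i\ :\ x\in\{0,1\}^n,\ \ (2),\ \ \mathsf{RAI}([n]),\ \ \mathsf{RAI}(T_l)\text{ for all }l\Big\}.\tag{Rooted}$$

*Proof of Theorem 2.* For $m=2$, Proposition 2 gives validity and part 3, and part 3 implies parts 1 and 2.

Let $m\ge3$. The formulation is valid by Corollary 1. By Theorem 1, every $x\in P$ satisfies $n\,y(C)\ge s(C)$ for all cycles, which implies (4). Proposition 1 now gives part 1.

For part 2, let $x\in P$. Every violating cycle meets some $T_l$. The union of the random sets that Theorem 1 supplies for the classes $T_l$ is therefore a deletion set. Its expected weight is at most $2k\langle w,y\rangle$. Also $\lceil k/t\rceil\,y(C)\ge1$ for every violating cycle, so (F3) gives the second bound.

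The formulation has at most $2(t+1)n$ continuous variables and $O(tn^2)$ inequalities. To compress it, fix $i$. The number $a_{ij}$ is a nonconstant affine function of $q^j$. The number $a_{ji}/p^j_m$ is a nonconstant affine function of the point

$$\big(p^j_1,\dots,p^j_{m-1},\langle p^j,q^j\rangle\big)/p^j_m\in\mathbb R^m.$$

Hence each arc family in $\mathsf{RAI}(T)$ has the form (6) with one halfspace condition. Family (2) reads $x_j\le y_i$ whenever $a_{ij}<0$ and $a_{ji}\le0$, which involves two conditions. The order inequalities in (5) form two families with three conditions each, according to which arc is required to be strict. Apply Lemma 1 to these $O(t)$ families. ∎

*Proof of Corollary 2.* Choose $F$ by (F3), so that $k=O(\tau\lambda(\tau))$ and $k\le n$. Take $t=1$, $t=k$ and $t=\lceil n^{1/m-\varepsilon/2}\rceil$, respectively. In the last case, apply the size bound with $\varepsilon/4$. ∎

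## 5. A Lower Bound on the Number of Variables

The next theorem applies to arbitrary formulations. It restricts neither their coefficients nor the time spent constructing them.

**Theorem 3.** *Fix $\beta\in(0,1]$ and a positive integer $\alpha$. There are datasets with four goods and arbitrarily large $n$ on which every formulation with $N\le n^\alpha$ inequalities and $d$ additional variables, where $\min\{N,d\}\le\alpha n^{2-\beta}$, has gap*

$$\Omega\big(n^{1/(3\lceil4/\beta\rceil)}\big).$$

Among polynomial-size formulations, linearly many variables thus force a gap of $\Omega(n^{1/12})$. A gap of $n^{o(1)}$ requires $n^{2-o(1)}$ variables, matching the exponent in Corollary 2.

Following Yannakakis (1991) and Chan et al. (2016), we treat slacks as nonnegative functions on a product space and restrict them to a random small set of coordinates. The additional step is a dimension argument, which removes long-range terms from all slacks simultaneously. Section 5.1 builds the dataset, Section 5.2 selects a violating cycle, and Section 5.3 finds a point of the relaxation that almost retains that cycle.

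### 5.1. The Dataset

Set

$$r=\lceil4/\beta\rceil-1\ge3,\qquad L=6r,\qquad g=\alpha(r+1),\qquad K=3Lg,\qquad\gamma=6g.$$

Let $h$ be a large integer and $b=h^3$. Implied constants in this section depend only on $\alpha$ and $\beta$.

Take the *nodes* $U=\mathbb Z_K\times[b]^r$, with a *link* from $(j;s_1,\dots,s_r)$ to $(j+1;s_2,\dots,s_{r+1})$ for every $s_{r+1}\in[b]$. We create one observation for each node and each link, so

$$n=Kb^r(b+1)=\Theta(h^{3(r+1)}).$$

**Lemma 2.** *There is a dataset with four goods whose arcs are exactly $u\to e$ and $e\to v$ for the links $e=(u,v)$. All these arcs are strict.*

*Proof.* Number the observations so that each node is followed immediately by its outgoing links. The required out-neighbors of each $i$ then form an integer interval $[i^-,i^+]$ not containing $i$. Write

$$Q_i(z)=(z-i)^2(z-i^-+\tfrac12)(z-i^+-\tfrac12)=z^4+\sum_{l=0}^3c_{il}z^l.$$

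For integers $j\ne i$, the value $Q_i(j)$ is negative on that interval and positive elsewhere. Choose $M$, and then $M'$, large enough that all the vectors

$$p^i=(c_{i1}+M,\ c_{i2}+M,\ c_{i3}+M,\ 1),\qquad q^j=\big(j,\ j^2,\ j^3,\ j^4-M(j+j^2+j^3)+M'\big)$$

are positive. Then $a_{ij}=Q_i(j)-Q_i(i)=Q_i(j)$. ∎

Give $\Pi=\{0,\dots,h-1\}^U$ the uniform measure. For $\pi\in\Pi$, retain all nodes and those links $(u,v)$ with $\pi(u)<\pi(v)$. The retained set is acyclic, so its incidence vector $x(\pi)$ lies in $X(D)$.

Fix a formulation as in Theorem 3, and choose a feasible point $(x(\pi),z(\pi))$ for each $\pi$. The slacks of its inequalities are nonnegative functions $f_1,\dots,f_N$ on $\Pi$. Their span $V$ has dimension at most $\min\{N,n+d+1\}$. Since $\beta(r+1)\ge4$,

$$\dim V=O(h^{6r-6}),\qquad N=O(h^{3g}),\qquad N^{1/\gamma}=O(h^{1/2}).\tag{7}$$

### 5.2. Selecting a Cycle

Every $f:\Pi\to\mathbb R$ has an orthogonal decomposition $f=\sum_{S\subseteq U}f_S$. Here $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The hypercontractive inequality for product spaces (O'Donnell 2014, Chapter 10) gives $\|f\|_\gamma\le(\gamma h)^{l/2}\|f\|_2$ whenever $f_S=0$ for all $|S|>l$.

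Write $\|f\|:=\|f\|_{\gamma/(\gamma-1)}$. For arbitrary $f$, the function $f^{=l}=\sum_{|S|=l}f_S$ satisfies $\|f^{=l}\|_2^2=\mathbb E[ff^{=l}]\le\|f\|\,\|f^{=l}\|_\gamma$ by Hölder's inequality. Hence

$$\sum_{|S|=l}\|f_S\|_2^2\le(\gamma h)^l\|f\|^2.\tag{8}$$

A word $\omega\in[b]^{\mathbb Z_K}$ defines a violating cycle through the distinct nodes $u_j=(j;\omega_j,\dots,\omega_{j+r-1})$. For $c\in\mathbb Z_K$, define a distribution $\nu_{\omega,c}$ on $\Pi$ as follows. Choose $\theta$ uniformly in $\{0,\dots,h-1\}$ and set

$$\pi(u_{c+i})=(\theta+i)\bmod h\qquad\text{for }0\le i<K.$$

All other coordinates are independent and uniform.

For $J\subseteq\mathbb Z_K$, let $A_{J,c}(f,\omega)$ be the expectation of the component $f_{\{u_j:j\in J\}}$ under $\nu_{\omega,c}$. It is linear in $f$. It depends only on the letters of $\omega$ in $J^+:=J+\{0,\dots,r-1\}$. Components involving a node off the cycle have expectation zero, so

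$$\mathbb E_{\nu_{\omega,c}}f=\mathbb Ef+\sum_{J\ne\varnothing}A_{J,c}(f,\omega).\tag{9}$$

Call a nonempty set $J$ *short* if it lies in a cyclic interval of at most $L$ positions, and *long* otherwise. Since $K\ge3L$, a short set has a unique shortest enclosing interval $I(J)$. Let $c(J)$ be the first position of that interval. The levels along $I(J)$ have the same law for the starting position $c(J)$ as for any starting position outside $I(J)$. Therefore

$$A_{J,c}=A_{J,c(J)}\qquad\text{if $J$ is short and }c\notin I(J).\tag{10}$$

**Lemma 3.** *Let $\omega$ be uniformly random. For all $f$ and $c$,*

$$\mathbb E_\omega A_{J,c}(f,\omega)^2=\begin{cases}O(h^{-8})\|f\|^2&\text{if $J$ is short},\\O(h^{3-6r})\|f\|^2&\text{if $J$ is long}.\end{cases}$$

*Proof.* Let $l=|J|$ and $S=\{u_j:j\in J\}$. Under $\nu_{\omega,c}$, the levels on $S$ are uniform over $h$ of their $h^l$ possible values. By Cauchy–Schwarz, $A_{J,c}(f,\omega)^2\le h^{l-1}\|f_S\|_2^2$. As $\omega$ varies, $S$ is uniform over $b^{|J^+|}$ distinct sets. So (8) gives

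$$\mathbb E_\omega A_{J,c}(f,\omega)^2=O\big(h^{2l-1-3|J^+|}\big)\|f\|^2.$$

We bound the exponent in three cases.

**Case 1:** $J$ is short. Then $|J^+|\ge l+r-1$, and the exponent is at most $2-l-3r\le-8$.

**Case 2:** $J$ is long, and $J^+$ is one cyclic interval or all of $\mathbb Z_K$. Then $|J^+|>L$ and $|J^+|\ge l$, so the exponent is below $-L=-6r$.

**Case 3:** $J$ is long, and $J^+$ has at least two maximal intervals. Then $l\ge2$, and the last $r-1$ positions of each interval lie outside $J$. Hence $|J^+|\ge l+2(r-1)$, and the exponent is at most $5-l-6r\le3-6r$. ∎

**Lemma 4.** *For large $h$, there is a word $\omega$ such that every $f\in\{f_1,\dots,f_N\}$ satisfies the following.*

1. *For all long $J$ and all $c$, $|A_{J,c}(f,\omega)|=O(h^{-3/2})\|f\|$.*
2. *There is a position $c_f$ such that $|A_{J,c}(f,\omega)|\le h^{-3/2}\|f\|$ for all short $J$ with $c_f\in I(J)$ and all $c$.*

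*Proof.* Fix a long $J$ and a position $c$. The functions $\omega\mapsto A_{J,c}(f,\omega)$, for $f\in V$, form a space of dimension at most $\dim V$. Take an orthonormal basis $e_1,e_2,\dots$ of this space under the uniform measure on words, and put $W(\omega)=\sum_ie_i(\omega)^2$. Then $\mathbb E_\omega W\le\dim V$. By Cauchy–Schwarz, simultaneously for all $f\in V$,

$$A_{J,c}(f,\omega)^2\le W(\omega)\,\mathbb E_{\omega'}A_{J,c}(f,\omega')^2.$$

There are $O(1)$ pairs $(J,c)$. By Markov's inequality, with probability at least $1/2$ all the corresponding values $W(\omega)$ are $O(\dim V)$. By (7) and Lemma 3, the right side is then $O(h^{6r-6}h^{3-6r})\|f\|^2=O(h^{-3})\|f\|^2$. This gives part 1.

Now fix a slack $f$, and consider the $g$ candidates $0,3L,\dots,3L(g-1)$ for $c_f$. By Lemma 3, Markov's inequality and a union bound over $(J,c)$, each candidate fails with probability $O(h^{-5})$. The failure of a candidate $c_0$ depends only on the letters in the cyclic interval $[c_0-L+1,\ c_0+L+r-2]$. These intervals are disjoint, so the failures are independent.

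Thus part 2 fails for some slack with probability $O(Nh^{-5g})=O(h^{-2g})$. For large $h$ this is below $1/2$, so some word satisfies both parts. ∎

### 5.3. Proof of the Lower Bound

*Proof of Theorem 3.* Fix $\omega$ as in Lemma 4. On all functions $f:\Pi\to\mathbb R$, define the linear functional

$$\Lambda(f):=\mathbb Ef+\sum_{J\text{ short}}A_{J,c(J)}(f,\omega).$$

Note that $\Lambda(1)=1$.

Let $f$ be a slack, and compare $\Lambda(f)$ with (9) at $c=c_f$. By (10), they differ only in the long sets and in the short sets with $c_f\in I(J)$. Lemma 4 bounds these $O(1)$ terms. The left side of (9) is nonnegative, so

$$\Lambda(f)\ge-O(h^{-3/2})\|f\|.\tag{11}$$

We remove this error by mixing in a probability distribution. Let $\mu$ place half its mass uniformly on $\Pi$, and mass $1/(2N)$ on a maximizer of each of the $N$ slacks. For a slack $f$, both $\mathbb Ef$ and $(\max f)/N$ are at most $2\,\mathbb E_\mu f$. Therefore

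$$\|f\|\le(\mathbb Ef)^{1-1/\gamma}(\max f)^{1/\gamma}\le2N^{1/\gamma}\,\mathbb E_\mu f.$$

By (7) and (11), there is a constant $\kappa>0$ with $\Lambda(f)\ge-(\kappa/h)\,\mathbb E_\mu f$ for every slack. The linear functional

$$\Lambda^*:=\frac{\Lambda+(\kappa/h)\,\mathbb E_\mu}{1+\kappa/h}$$

is then nonnegative on every slack and has $\Lambda^*(1)=1$. Apply it to each coordinate of $\pi\mapsto(x(\pi),z(\pi))$. The resulting point $(x^*,z^*)$ has slacks $\Lambda^*(f_1),\dots,\Lambda^*(f_N)\ge0$, so $x^*\in P$.

Give weight $1$ to the $2K$ observations on the cycle defined by $\omega$, and weight $0$ to all others. Every deletion set has weight at least $1$. It remains to bound the cost of $x^*$.

Nodes are retained for every $\pi$, so $y^*_u=0$ at each node. For the link $e=(u_j,u_{j+1})$, the function $y_e(\pi)$ depends only on $\pi(u_j)$ and $\pi(u_{j+1})$. By (9) and (10),

$$\Lambda(y_e)=\mathbb E_{\nu_{\omega,j}}y_e=1/h,$$

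since under $\nu_{\omega,j}$ this link is deleted exactly when $\theta=h-1$. Hence $\langle w,y^*\rangle\le K(1+\kappa)/h$. The gap is $\Omega(h)=\Omega(n^{1/(3(r+1))})$, and $r+1=\lceil4/\beta\rceil$. ∎

## 6. Conclusion

With linearly many variables, the HM index has a formulation that is at least as tight as that of He and Hu, has a gap bounded in terms of $\tau$ alone, is exact for two goods, and is subquadratic in size for any fixed number of goods. For polynomial-size formulations with four goods, a polylogarithmic gap takes $n^{2-o(1)}$ variables in the worst case, and $O(n^2)$ always suffice.

Two questions remain open. The best worst-case gap at polynomial size with $O(n)$ variables lies between $\Omega(n^{1/12})$ and $O(n)$, and we have not determined its exponent. Theorem 3 also does not cover three goods. All comparisons in this paper are theoretical; we have not measured solver times.
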